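# Data-driven Reachability with Adversarial Outliers: The Breakdown Number of the Christoffel Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reach set of a dynamical system can be approximated from sampled states by a sublevel set of the empirical Christoffel polynomial. If the level is calibrated by conformal prediction, outliers in the training set leave the coverage guarantee intact, but they may enlarge the set. We ask how many outliers it takes to make its volume arbitrarily large. In dimension $n\ge2$ and for large degree $d$, the answer is asymptotically
$$\Big(\frac{n}{n+1}\Big)^n\binom{n+d}{n},$$
whatever the size and geometry of the clean sample. The factor is the constant in Grünbaum's inequality for convex bodies, and equals $4/9$ in the plane. For all $n$ and $d$, we determine the number within a factor of 36. We also show that $p$ outliers, up to a fixed fraction of this number, add a volume of $O(p/d^n)$ outside a thin neighbourhood of the data. Hence $o(d^n)$ arbitrary outliers do not prevent the false-positive volume from tending to zero.

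## 1 Introduction

A reach set approximation has to meet two demands. It should contain almost all the states that a system can reach, and little else, since every unreachable state it contains may cause a false alarm. When the approximation is computed from measurements, both demands must be met even though some of the measurements are wrong.

Tebjou, Frehse and Chamroukhi (2023) approximate the reach set by a sublevel set of the empirical Christoffel polynomial and choose the level by conformal prediction. They note that outliers in the training set affect only the second demand. In their experiments, the Christoffel polynomial withstands such outliers much better than the local outlier factor does, but no bound accompanies this observation.

The observation is surprising. In degree one, the approximation is a Mahalanobis ellipsoid, whose volume a single outlier can make arbitrarily large. In degree $d$, a distant outlier enters the moment matrix through its $2d$-th power, so one might expect matters to get worse. We show that the number of outliers tolerated in fact grows like $d^n$, and we find its leading constant.

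**Related Work.** Support estimation with Christoffel functions was analysed for clean samples by Lasserre and Pauwels (2019) and Vu et al. (2022), and applied to reachability by Devonport et al. (2021). Recent work on certifying reach sets, such as Paccagnan et al. (2025) and Dietrich et al. (2026), bounds the probability mass that is missed.

The closest study of contamination is by Beckermann et al. (2021). They bound the change in a Christoffel–Darboux kernel when point masses are added, and derive asymptotics for outliers at given locations. Roos Hoefgeest and Slot (2023) prove stability under small Wasserstein perturbations within a fixed box. Li (2026) uses univariate Christoffel functions to measure how much mass can be hidden from a moment test. Our question is the breakdown question of Donoho and Huber (1983), asked of the volume. It requires bounds that are uniform over all outlier positions in $\mathbb R^n$, and we know of no earlier bounds of this kind in higher degree.

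Kozhasov and Lasserre (2022) give conditions for an individual nonnegative form to have a sublevel set of finite volume. We need a uniform bound over a family of forms with uncontrolled zeros, and obtain it from the semicontinuity theorem of Demailly and Kollár (2001). We borrow the reduction to monomials from de Fernex, Ein and Mustață (2004). Their bound for ideals with an isolated zero is the local counterpart of our count and has the same constant.

**Contributions.** With $s(d)=\binom{n+d}{n}$, our results are as follows.

- For fixed $n\ge2$, the least number of outliers that can make the volume arbitrarily large is $(\frac n{n+1})^n s(d)+O(d^{n-1})$. This holds for every clean sample with an invertible moment matrix, and for conformal, in-sample and fixed thresholds (Theorem 9).
- For all $n,d\ge1$, this number lies between $s(d-1)/36$ and $s(d-1)$ (Theorem 9).
- Up to a fixed fraction of this number, $p$ outliers add a volume of $O(p/d^n)$ away from the data, and this rate is attained (Theorem 10 and Example 2).
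- The false-positive volume of the conformal approximation tends to zero under $o(d^n)$ arbitrary outliers (Corollary 11). For fixed thresholds, we show that any positive multiple of $d^n$ is too many (Proposition 12).

**Structure of the paper.** Section 2 describes the approximation and defines its breakdown number. Section 3 bounds this number from both sides. Section 4 measures the loss of tightness caused by fewer outliers.

## 2 Reach Set Approximation from a Contaminated Sample

The reach set $\mathcal S\subset\mathbb R^n$ is the support of an unknown probability measure $\mu$. We are given a clean training set $\mathcal D$ of $N$ states, to which an adversary adds a finite multiset $Z\subset\mathbb R^n$ of outliers. Apart from Corollary 11, all our statements are deterministic.

### 2.1 Preliminaries

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d\ge1$ in $n$ variables. Its dimension is $s(d)$, and $\mathbf v_d(x)$ denotes the vector of its monomials. For an exponent $\alpha$, we write $|\alpha|=\sum_i\alpha_i$. For other vectors, $|\cdot|$ is the Euclidean norm. Lebesgue measure is denoted by $\operatorname{vol}$, and $C$ denotes a constant that may change from line to line.

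We assume throughout that the matrix $\sum_{x\in\mathcal D}\mathbf v_d(x)\mathbf v_d(x)^\top$ is invertible, and we call its largest eigenvalue $\lambda$.

### 2.2 Christoffel Functions

Equip $\mathcal P_d$ with the inner product $\langle P,Q\rangle_Z=\sum_{x\in\mathcal D\cup Z}P(x)Q(x)$, counting multiplicities, and let
$$\kappa_Z(x)=\mathbf v_d(x)^\top\Big(\sum_{y\in\mathcal D\cup Z}\mathbf v_d(y)\mathbf v_d(y)^\top\Big)^{-1}\mathbf v_d(x)=\max_{\|P\|_Z\le1}P(x)^2. \tag{1}$$
This is the empirical Christoffel polynomial $\Lambda^{-1}_{\hat\mu,d}$ of the contaminated sample, divided by $N+|Z|$. The variational formula gives
$$\frac1{N+|Z|}\le\kappa_Z\le\kappa_\emptyset\ \text{ on }\mathbb R^n,\qquad \kappa_Z\le1\ \text{ on }\mathcal D\cup Z. \tag{2}$$
It also shows that if $P\in\mathcal P_d$ vanishes on $Z$ and $\kappa_Z(x)\le\tau$, then
$$P(x)^2\le\tau\sum_{y\in\mathcal D}P(y)^2. \tag{3}$$

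### 2.3 Thresholds and Breakdown

The reach set is approximated by $\hat{\mathcal S}_Z=\{x:\kappa_Z(x)\le\tau_Z\}$. Three rules for the threshold are in use:

- The *conformal* rule of Tebjou et al. (2023) takes the maximum of $\kappa_Z$ over a clean calibration set $\mathcal D_{\rm cal}$.
- The *in-sample* rule of Devonport et al. (2021) takes its maximum over $\mathcal D\cup Z$.
- A *fixed* threshold is any $\tau$ for which $\{\kappa_\emptyset\le\tau\}$ is nonempty.

**Definition 1.** A threshold rule is *admissible* if there are a point $a$ and a number $\bar\tau$ such that $\kappa_Z(a)\le\tau_Z\le\bar\tau$ for every $Z$. Its *breakdown number* is
$$b=\min\Big\{p:\ \sup_{|Z|\le p}\operatorname{vol}\hat{\mathcal S}_Z=\infty\Big\}.$$

By (2), all three rules are admissible.

## 3 The Breakdown Number

The answer is governed by the smallest number of monomials on one side of a hyperplane through the barycentre of the exponent simplex:
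$$h=\min_{\substack{w\in\mathbb R^{n+1}\setminus\{0\}\\ w_0+\dots+w_n=0}}\#\{\alpha\in\mathbb N^{n+1}:\ |\alpha|=d,\ w\cdot\alpha>0\}.$$
We first show that fewer than $h$ outliers leave the volume bounded. We then construct outliers that cause breakdown, and finally compare the two counts.

### 3.1 Volume Guarantees

By (3), each polynomial that vanishes on the outliers constrains the approximation. These polynomials form a space of codimension at most $|Z|$, about which we know nothing else. We therefore prove a volume bound that holds for all such spaces at once. It rests on two known theorems.

**Theorem 2** (Main Thm. 0.2 from Demailly and Kollár, 2001). Let $\varphi$ be plurisubharmonic on a complex manifold, and let $K$ be compact. Let $c_K(\varphi)$ be the supremum of the $c\ge0$ for which $e^{-2c\varphi}$ is integrable near $K$. If $c<c_K(\varphi)$ and plurisubharmonic functions $\psi$ converge to $\varphi$ in $L^1_{\rm loc}$, then $e^{-2c\psi}\to e^{-2c\varphi}$ in $L^1$ on a neighbourhood of $K$.

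**Theorem 3** (Yomdin–Gromov lemma; see Burguet, 2008). Let $r\ge1$, and let $E\subset[-2,2]^k$ be a compact semialgebraic set of dimension $k$. Then $E$ is the union of the images of at most $C$ continuous maps $[0,1]^k\to\mathbb R^k$ that are of class $C^r$ in $(0,1)^k$, with all derivatives of order at most $r$ bounded by $C$. The constant depends only on $k$, $r$, and the number and degrees of the polynomials defining $E$.

In this subsection, let $k=n+1$ and $m=s(d)-h+1$. A *system* is an $m$-tuple $F$ of real homogeneous polynomials of degree $d$ in $k$ variables. It is *orthonormal* if its coefficient vectors are. Let $U=\{z\in\mathbb C^k:\frac12\le|z|\le3\}$.

**Lemma 4.** There are $c>k/d$ and $B<\infty$, depending only on $n$ and $d$, such that $\int_U|F|^{-2c}\le B$ for every orthonormal system $F$.

*Proof.* Call a system *good* if $\int_U|F|^{-2c}<\infty$ for some $c>k/d$. By homogeneity, this means that $|F|^{-2c}$ is locally integrable on $\mathbb C^k\setminus\{0\}$. Goodness is therefore preserved by invertible linear changes of the variables and of the components.

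Suppose that systems $G$ converge to $F\ne0$. The plurisubharmonic functions $\log|G|$ are locally uniformly bounded above and converge pointwise to $\log|F|$, so they converge in $L^1_{\rm loc}$. By Theorem 2, every good system thus has a neighbourhood on which $\int_U|G|^{-2c}$ is bounded, for some $c>k/d$. In particular, goodness is an open condition.

We next show that a system $F$ of $m$ distinct monomials is good. Its set $A$ of exponents omits only $h-1$ exponents of degree $d$. For every nonzero $w$ with $\sum_iw_i=0$, some $\alpha\in A$ therefore has $w\cdot\alpha>0$. By separation, the point $\frac dk(1,\dots,1)$ is interior to $\operatorname{conv}A$ within the hyperplane $|\alpha|=d$. Hence there is an $\epsilon\in(0,d)$ such that $\operatorname{conv}A$ contains $\frac{d-\epsilon}k(1,\dots,1)+\epsilon e_i$ for every $i$. A weighted geometric mean is at most the maximum, so
$$|F(z)|\ \ge\ \max_{\alpha\in A}|z^\alpha|\ \ge\ \max_i|z_i|^\epsilon\,\prod_j|z_j|^{(d-\epsilon)/k}.$$
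The first factor is bounded below on $U$. The integral is thus finite for all $c<k/(d-\epsilon)$, and $F$ is good.

Now let $F$ have linearly independent components. Choose $\omega\in\mathbb R^k$ so that the weights $\omega\cdot\alpha$, $|\alpha|=d$, are distinct. Gaussian elimination gives a basis $P_1,\dots,P_m$ of the span of $F$ whose terms of highest weight are distinct monomials $z^{\alpha^1},\dots,z^{\alpha^m}$. As $t\to\infty$,
$$t^{-\omega\cdot\alpha^i}P_i(t^{\omega_0}z_0,\dots,t^{\omega_n}z_n)\to z^{\alpha^i}.$$
The limit system is good. By openness and invariance, so is $F$.

Finally, the orthonormal systems form a compact set. Cover it by finitely many of the neighbourhoods above and let $c$ be the smallest of their exponents. This suffices because $|F|^{-2c}\le1+|F|^{-2c'}$ whenever $c\le c'$. ∎

Lemma 4 concerns complex volume. The next lemma transfers it to real volume.

**Lemma 5.** There is a constant $C(n,d)$ such that $\operatorname{vol}\{u\in\mathbb R^k:|F(u)|\le1\}\le C(n,d)$ for every orthonormal system $F$.

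*Proof.* Take $c$ from Lemma 4, and fix an integer $r\ge2$ with $c':=c-k/r>k/d$. All constants below depend only on $n$ and $d$. For $0<\epsilon\le1$, let
$$E=\{u\in\mathbb R^k:\ 1\le|u|\le2,\ |F(u)|\le\epsilon\}.$$
We claim that $\operatorname{vol}E\le C\epsilon^{c'}$. We may assume that $\epsilon$ is small and that $\operatorname{vol}E>0$.

By Theorem 3 and the change of variables formula, there are a map $\phi$ into $E$ with bounded derivatives up to order $r$, and a point $t_0\in(0,1)^k$, whose Jacobian determinant satisfies
$$|J\phi(t_0)|\ge\operatorname{vol}E/C.$$
Let $\psi$ be the Taylor polynomial of $\phi$ at $t_0$ of degree $r-1$. Then $J\psi(t_0)=J\phi(t_0)$.

Let $Q\subset(0,1)^k$ be a cube of side $\sigma=\epsilon^{1/r}$ that contains $t_0$. On $Q$ we have $|\psi-\phi|\le C\epsilon$, and hence $|F\circ\psi|\le C\epsilon$. Let $\Delta\subset\mathbb C^k$ be the polydisc with centre $t_0$ and radius $\sigma$. The polynomial map $F\circ\psi$ has degree at most $dr$. Rescaling $Q$ to the unit cube and using the equivalence of norms on polynomials of this degree, we obtain $|F\circ\psi|\le C\epsilon$ on $\Delta$.

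Moreover, $|\psi-\phi(t_0)|\le C\sigma$ on $\Delta$, so $\psi(\Delta)\subset U$. Lemma 4 and Markov's inequality give $\operatorname{vol}\psi(\Delta)\le C\epsilon^{2c}$.

The real Jacobian of $\psi:\mathbb C^k\to\mathbb C^k$ is $|J\psi|^2$. By Bézout's theorem, each point has at most $r^k$ preimages at which $J\psi\neq0$. The sub-mean value inequality now yields
$$(\pi\sigma^2)^k|J\psi(t_0)|^2\le\int_\Delta|J\psi|^2\le r^k\operatorname{vol}\psi(\Delta)\le C\epsilon^{2c}.$$
Thus $\operatorname{vol}E\le C\epsilon^c\sigma^{-k}=C\epsilon^{c'}$, as claimed.

By homogeneity, the part of $\{|F|\le1\}$ in the shell $2^j\le|u|\le2^{j+1}$ has volume at most $C2^{j(k-dc')}$. These bounds are summable over $j\ge0$, and the rest of the set lies in the unit ball. ∎

**Proposition 6.** If $|Z|<h$, then for every $\tau>0$,
$$\operatorname{vol}\{\kappa_Z\le\tau\}\le (n+1)\,C(n,d)\,(\tau\lambda)^{(n+1)/(2d)}.$$

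*Proof.* The polynomials in $\mathcal P_d$ that vanish on $Z$ form a space of dimension at least $m$. Choose $m$ of them with orthonormal coefficient vectors and homogenize them to degree $d$. This gives an orthonormal system $F$. Applying (3) to their linear combinations with unit coefficient vector gives $|F(1,x)|^2\le\tau\lambda$ whenever $\kappa_Z(x)\le\tau$. The set $\{|F|\le1\}$ therefore contains the cone
$$\{(t,tx):\ 0<t\le(\tau\lambda)^{-1/(2d)},\ \kappa_Z(x)\le\tau\}.$$
This cone has volume $(\tau\lambda)^{-(n+1)/(2d)}\operatorname{vol}\{\kappa_Z\le\tau\}/(n+1)$, and Lemma 5 applies. ∎

### 3.2 Placing the Outliers

Our construction uses two groups of outliers. A distant *cluster* forces the Christoffel polynomial to vary slowly over a region of large volume. This alone need not cause breakdown, since the values on that region may exceed the threshold. A *bridge* of $d$ further outliers, on a line through the point $a$, brings those values below the value at $a$.

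**Proposition 7.** Let $q=\lfloor nd/(n+1)\rfloor$ and $p=s(q)+d-q-1$. For every $a\in\mathbb R^n$,
$$\sup_{|Z|=p}\operatorname{vol}\{x:\kappa_Z(x)\le\kappa_Z(a)\}=\infty.$$

*Proof.* Translate so that $a=0$. Since $nd/(n+1)<q+1\le d$, we can fix $\gamma$ with
$$1\le \frac d{q+1}<\gamma<\frac{n+1}n.$$
Let $R\to\infty$ and $r=R^{-\gamma}$. Then
$$Rr\to0,\qquad R^{-d}r^{-q}\to0,\qquad R^dr^{q+1}\to0,\qquad R^{n+1}r^n\to\infty. \tag{4}$$

For $L\ge2$, let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials for the nodes $0,L,\dots,dL$. We have $0<\ell_0(1)\le1-1/L$, and $\ell_j(1)=O(1/L)$ for $j\ge1$. Fix $L$ so large that
$$\sum_{j=1}^d\ell_j(1)^2\le\theta:=\frac1{2L(N+p)}.$$
From now on, constants may depend on $\mathcal D,n,d$ and $L$, but not on $R$. Define
$$x(\xi)=\frac{(1,\ r\xi_2,\ \dots,\ r\xi_n)}{R^{-1}+r\xi_1},\qquad\text{so that }x(0)=Re_1.$$
The bridge consists of the points $z_j=jLRe_1$ for $1\le j\le d$. The cluster consists of the points $x(\beta)$ with $\beta\in\mathbb N^n$, $|\beta|\le q$ and $\beta_2+\dots+\beta_n\ge1$. Together they form a set $Z$ of $d+s(q)-(q+1)=p$ points. Every $P\in\mathcal P_d$ satisfies
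$$P(tRe_1)=\ell_0(t)P(0)+\sum_{j=1}^d\ell_j(t)P(z_j). \tag{5}$$

*Step 1: the value at $Re_1$.* Let $K_x\in\mathcal P_d$ represent evaluation at $x$ for $\langle\cdot,\cdot\rangle_Z$, so that $\|K_x\|_Z^2=\kappa_Z(x)$. Consider
$$G(x)=\Big(\frac{x_1}R\Big)^{d-q}\prod_{i=1}^q\Big(\frac{x_1}R-\frac{x_2+\dots+x_n}{irR}\Big).$$
This polynomial vanishes on the cluster and equals $(x_1/R)^d$ on the first axis. Its coefficients are $O(R^{-d}r^{-q})=o(1)$. For $1\le j\le d$, let
$$G_j(x)=\ell_j(x_1/R)+\ell_j(1)\big(G(x)-(x_1/R)^d\big).$$
Then $G_j(0)=0$ and $G_j(z_i)=\delta_{ij}$. Also, $G_j\to0$ on $\mathcal D$, where $x_1/R\to0$, and on the cluster, where $x_1/R\to1$. Since $\|K_0\|_Z$ is bounded by (2),
$$0=G_j(0)=\langle G_j,K_0\rangle_Z=K_0(z_j)+o(1).$$
In other words, $\langle K_0,K_{z_j}\rangle_Z\to0$.

By (5), $K_{Re_1}=\ell_0(1)K_0+\sum_{j\ge1}\ell_j(1)K_{z_j}$. The last sum has squared norm at most $\theta$, because $|\sum_{j\geq1}\ell_j(1)P(z_j)|\le\sqrt\theta\,\|P\|_Z$ for every $P$. By (2), we have $\kappa_Z(0)/L\ge2\theta$, and therefore
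$$\kappa_Z(Re_1)\le(1-1/L)\kappa_Z(0)+\theta+o(1)\le\kappa_Z(0)-\theta+o(1). \tag{6}$$

*Step 2: the variation around $Re_1$.* Let $\|P\|_Z\le1$. All estimates in this step are uniform in such $P$. The coefficients of $P$ are bounded, because the clean moment matrix is invertible. The polynomial
$$\tilde P(y)=y_1^dP(1/y_1,\,y_2/y_1,\dots,y_n/y_1)$$
has the same coefficients in a different order. Hence, uniformly for bounded $\xi$,
$$(1+Rr\xi_1)^dP(x(\xi))=R^d\tilde P(R^{-1}e_1+r\xi)=W(\xi)+O(R^dr^{q+1}), \tag{7}$$
where $W$ collects the terms of degree at most $q$ in $\xi$.

The values $P(x(\beta))$ are bounded for all $\beta\in\mathbb N^n$ with $|\beta|\le q$. For cluster points they are at most 1 in absolute value, and for the remaining points, which lie on the first axis, we use (5). By (4) and (7), the values $W(\beta)$ are bounded too. These values determine a polynomial of degree at most $q$, so $W$ has bounded coefficients. It follows that $|P(x(\xi))-P(Re_1)|\le C|\xi|+o(1)$ for $|\xi|\le1$. Maximizing over $P$ gives
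$$\sqrt{\kappa_Z(x(\xi))}\le\sqrt{\kappa_Z(Re_1)}+C|\xi|+o(1). \tag{8}$$

*Step 3: the volume.* Since $\kappa_Z(0)$ is bounded, (6) and (8) give a $\sigma>0$, independent of $R$, such that $\kappa_Z(x(\xi))\le\kappa_Z(0)$ for all $|\xi|\le\sigma$ and all large $R$. On this ball, the map $\xi\mapsto x(\xi)$ is injective, and its Jacobian has absolute value
$$r^n(R^{-1}+r\xi_1)^{-(n+1)}=(1+o(1))R^{n+1}r^n.$$
By (4), the volume of the image tends to infinity. ∎

### 3.3 Comparing the Bounds

To estimate $h$, we use two classical inequalities. Grünbaum (1960) showed that a halfspace containing the centroid of an $n$-dimensional convex body contains at least a fraction $(\frac n{n+1})^n>1/e$ of its volume. Feige (2006, Thm. 1) showed that a sum $X$ of independent nonnegative random variables, each of mean at most 1, satisfies $\mathbb P(X<\mathbb EX+1)\ge1/13$. The idea of counting nonnegative sums with Feige's inequality comes from Alon, Huang and Sudakov (2012).

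**Lemma 8.** We have $h\ge\frac1{n!}\big(\frac{nd}{n+1}\big)^n$ and $h\ge s(d-1)/36$.

*Proof.* Fix $w\ne0$ with $\sum_iw_i=0$. After permuting and scaling, assume that $w_0=\max_iw_i=1$.

On the simplex $\{y\in\mathbb R^n:y\ge0,\ \sum_iy_i\le d\}$, consider the affine function
$$f(y)=d-\sum_{i=1}^n(1-w_i)y_i=w\cdot\Big(d-\sum_iy_i,\ y\Big).$$
It is nonconstant and vanishes at the centroid. By Grünbaum's inequality, it is positive on a set of volume at least $(\frac n{n+1})^nd^n/n!$. Rounding each coordinate down keeps a point in the simplex and does not decrease $f$. The points that round to a given lattice point have volume at most 1. This proves the first bound.

For the second, let $\pi$ be a uniformly distributed probability vector on $\{0,\dots,n\}$. Given $\pi$, draw $d-1$ independent indices $I_j$ from it, and let $\beta\in\mathbb N^{n+1}$ count their occurrences. By Dirichlet's integral, $\beta$ is uniform on the $s(d-1)$ exponents of degree $d-1$.

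By Grünbaum's inequality, $w\cdot\pi\ge0$ with probability at least $1/e$. Given such a $\pi$, the variables $1-w_{I_j}$ are independent and nonnegative with mean at most 1. By Feige's inequality, their sum $d-1-w\cdot\beta$ is less than $d$ with probability at least $1/13$. In that event, $w\cdot(\beta+e_0)>0$. Since $\beta\mapsto\beta+e_0$ is injective and $13e<36$, the second bound follows. ∎

**Theorem 9.** Let $n,d\ge1$ and $q=\lfloor nd/(n+1)\rfloor$. For every clean training set with invertible moment matrix and every admissible threshold rule,
$$\max\Big\{\frac1{n!}\Big(\frac{nd}{n+1}\Big)^n,\ \frac{s(d-1)}{36}\Big\}\ \le\ b\ \le\ s(q)+d-q-1\ \le\ s(d-1).$$
In particular, for fixed $n\ge2$,
$$b=\Big(\frac n{n+1}\Big)^n\binom{n+d}{n}+O(d^{n-1}),$$
where the implied constant depends only on $n$.

*Proof.* Proposition 6 with $\tau=\bar\tau$ gives $b\ge h$, and Lemma 8 then gives the lower bound. Since $\tau_Z\ge\kappa_Z(a)$, Proposition 7 gives the upper bound. The last inequality holds because $s$ is strictly increasing and integer valued. Finally, $s(d)=d^n/n!+O(d^{n-1})$ and $s(q)=\frac1{n!}(\frac{nd}{n+1})^n+O(d^{n-1})$, while $d=O(d^{n-1})$ for $n\ge2$. ∎

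**Example 1** (Planar reach sets). Table 1 evaluates Theorem 9 for $n=2$.

| Degree $d$ | Monomials $s(d)$ | Lower bound on $b$ | Upper bound on $b$ |
|---:|---:|---:|---:|
| 1 | 3 | 1 | 1 |
| 10 | 66 | 23 | 31 |
| 15 | 136 | 50 | 70 |
| 100 | 5151 | 2223 | 2311 |

*Table 1: Bounds on the breakdown number in the plane, valid for every clean sample size.*

At degree 15, no placement of 49 outliers can push the area beyond a fixed bound. Some placements of 70 outliers make it as large as we like, however many clean samples are available. The experiments of Tebjou et al. (2023) use 200 outliers at degree 10 and 100 at degree 15. Both counts exceed the breakdown number, so the robustness seen there depends on where the outliers were placed.

## 4 Tightness below Breakdown

The constant in Proposition 6 comes from a compactness argument and gives no control as the degree grows. For a smaller number of outliers, still of order $d^n$, we now bound the added volume uniformly in $d$. We scale the state space so that $\mathcal D\subset[-1,1]^n$. The outliers remain unrestricted.

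We use the inequality of Brudnyi and Ganzburg (1973). If $E$ is a subset of positive measure of a convex body $K\subset\mathbb R^n$, and $Q$ has degree at most $m$, then
$$\sup_K|Q|\le\Big(\frac{4n\operatorname{vol}K}{\operatorname{vol}E}\Big)^m\sup_E|Q|. \tag{9}$$

**Theorem 10.** There are $c_n,C_n>0$, depending only on $n$, with the following property. Let $\tau\ge1/N$, and suppose that $\rho:=C_n\log(2N\tau)/d\le1$. Then every $Z$ with $|Z|=p\le c_nd^n$ satisfies
$$\operatorname{vol}\{x\in\mathbb R^n:\ \kappa_Z(x)\le\tau,\ \operatorname{dist}(x,\mathcal D)>\rho\}\le C_n\,\frac p{d^n}.$$

*Proof.* Call this set $E$, and let $B=[-2,2]^n$. For large $C_n$, the condition $\rho\le1$ implies $d\ge4$ and $N\tau\le2^d$.

*Inside $B$.* Let $T_i$ denote the Chebyshev polynomials. Put $j=\lfloor d/4\rfloor\ge d/8$ and $l=2\lfloor d/(4n)\rfloor+1\ge d/(4n)$. Since $l$ is odd, $H(t)=T_l(t)/(lt)$ is a polynomial. It satisfies $|H(0)|=1$ and $|H(t)|\le\min\{1,1/(l|t|)\}$ on $[-1,1]$. For $x\in E\cap B$, define
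$$P_x(y)=\frac{T_j\big(1+\frac{\rho^2-|y-x|^2}{16n}\big)}{T_j\big(1+\frac{\rho^2}{16n}\big)}\ \prod_{i=1}^nH\Big(\frac{y_i-x_i}4\Big).$$
The first factor is the needle polynomial of Kroó and Lubinsky (2013), and it is at most 1 in absolute value on $B$. The degree of $P_x$ is $2j+n(l-1)\le d$, and
$$P_x(x)^2=1,\qquad \int_BP_x^2\le\nu:=(16/l)^n.$$
On $\mathcal D$, the numerator of the first factor is at most 1 in absolute value. Since $T_j(1+t^2)\ge2^{jt-1}$ for $0\le t\le1$, a large enough $C_n$ gives
$$|P_x|\le2^{1-j\rho/(4\sqrt n)}\le(4N\tau)^{-1/2}\quad\text{on }\mathcal D.$$

For $X\in\{\emptyset,Z\}$, let
$$g_X(x)=\max_{P\in\mathcal P_d\setminus\{0\}}\frac{P(x)^2}{\int_BP^2+4\nu\tau\|P\|_X^2}.$$
We have $g_\emptyset\ge g_Z$ everywhere. For $x\in E\cap B$, the polynomial $P_x$ shows that $g_\emptyset(x)\ge1/(2\nu)$, while $g_Z(x)\le\kappa_Z(x)/(4\nu\tau)\le1/(4\nu)$.

Let $A_X$ be the matrix of the quadratic form $4\nu\tau\|\cdot\|_X^2$ in a basis of $\mathcal P_d$ that is orthonormal in $L^2(B)$. Then $\int_Bg_X=\operatorname{tr}(I+A_X)^{-1}$. The matrix $A_Z-A_\emptyset$ is positive semidefinite of rank at most $p$. Hence $(I+A_\emptyset)^{-1}-(I+A_Z)^{-1}$ has rank at most $p$ and eigenvalues in $[0,1]$. It follows that
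$$\frac{\operatorname{vol}(E\cap B)}{4\nu}\le\int_B(g_\emptyset-g_Z)\le p,$$
and so $\operatorname{vol}(E\cap B)\le4(64n)^np/d^n$.

*Outside $B$.* Let $m\ge0$ be the least integer with $s(m)>p$. Then $m^n\le n!\,p$. With $c_n=1/(n!\,(4n+8)^n)$, this gives $d\ge(4n+8)m$. There is a polynomial $Q$ of degree at most $m$ that vanishes on $Z$, normalized so that $\max_{[-1,1]^n}|Q|=1$.

For $R=2,4,8,\dots$, let $E_R=\{x\in E:R<\max_i|x_i|\le2R\}$. Applying (3) to the polynomials $x_i^{d-m}Q$ gives
$$|Q|\le\sqrt{N\tau}\,R^{m-d}\le R^{m-d/2}\quad\text{on }E_R.$$
If $p=0$, then $|Q|=1$, and every $E_R$ is empty. Otherwise, (9) with $K=[-2R,2R]^n$ yields
$$\operatorname{vol}E_R\le4^{n+1}n\,R^{n+1-d/(2m)}\le4^{n+1}n\,R^{-1}\,2^{-d/(4m)}.$$
Summing over $R$ gives $\operatorname{vol}(E\setminus B)\le4^{n+1}n\,2^{-d/(4m)}$. This is at most a constant, depending on $n$, times $(m/d)^n\le n!\,p/d^n$. ∎

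**Example 2** (Filling a hole). The rate $p/d^n$ cannot be improved. Let $X$ be the tensor grid of the zeros of $T_{2d+2}$. For $0<t\le\frac12$, let $Z=X\cap[-t,t]^n$ and $\mathcal D=X\setminus Z$. For $d\ge2$, the set $\mathcal D$ contains a tensor grid with $d+1$ nodes per axis, so its moment matrix is invertible.

Discrete orthogonality of the Chebyshev polynomials gives $\kappa_Z\le2^ns(d)/(2d+2)^n\le1$ on $[-1,1]^n$. Take $\tau=1$, so that $\rho=O(\log d/d)$. If $t>2\rho$, the set in Theorem 10 contains $[-t/2,t/2]^n$. Its volume is thus at least $t^n$, while $p=O((td)^n)$.

We now combine Theorem 10 with conformal calibration. Let $\mathcal S_\rho$ be the set of points within distance $\rho$ of $\mathcal S$.

**Corollary 11.** Let $\mu$ have a density and support $\mathcal S\subset[-1,1]^n$. Let $\mathcal D$ and $\mathcal D_{\rm cal}$ be i.i.d. samples from $\mu$ of sizes $N\ge s(d)$ and $M$. Let $|Z|\le p\le c_nd^n$, where $Z$ may depend on $\mathcal D$, and assume that $\mathcal D_{\rm cal}$ is independent of $(\mathcal D,Z)$. Suppose that $\rho=C_n\log(2N)/d\le1$, and let $\delta\in(0,1)$. With probability at least $1-\delta-2Ms(d)/(N+1)$, the conformal approximation satisfies
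$$\mu(\hat{\mathcal S}_Z)\ge\delta^{1/M}\qquad\text{and}\qquad\operatorname{vol}(\hat{\mathcal S}_Z\setminus\mathcal S)\le\operatorname{vol}(\mathcal S_\rho\setminus\mathcal S)+C_n\frac p{d^n}.$$

*Proof.* Given $(\mathcal D,Z)$, the first inequality holds with probability at least $1-\delta$. This is the split conformal guarantee of Tebjou et al. (2023, Section 3.1).

For the second, add one calibration point $y$ to $\mathcal D$. The values of $\kappa_{\{y\}}$ at these $N+1$ points are exchangeable, and their sum is $s(d)$ by (1). By the Sherman–Morrison formula, the value at $y$ is $\kappa_\emptyset(y)/(1+\kappa_\emptyset(y))$. Markov's inequality therefore gives
$$\mathbb P(\kappa_\emptyset(y)>1)\le\frac{2s(d)}{N+1}.$$
By a union bound and (2), we have $\tau_Z\le1$ with probability at least $1-2Ms(d)/(N+1)$. Now apply Theorem 10 with $\tau=1$. ∎

Since $\mathcal S$ is compact, $\operatorname{vol}(\mathcal S_\rho\setminus\mathcal S)\to0$ as $\rho\to0$. Suppose that $M\to\infty$, $Ms(d)=o(N)$, $\log N=o(d)$ and $p=o(d^n)$. Then both the missed mass and the false-positive volume tend to zero in probability, with no regularity assumption on $\mathcal S$.

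Our last result shows that, for fixed thresholds, $o(d^n)$ is the largest order of contamination under which the false-positive volume can be guaranteed to vanish.

**Proposition 12.** Let $n\ge2$ and $\eta,\sigma>0$. There are $v>0$ and $d_0$, depending only on $n,\eta,\sigma$, with the following property. If $d\ge d_0$ and $\kappa_\emptyset\le\tau/4$ on a cube of side $2\sigma$ in $[-1,1]^n$, then some $Z$ with $|Z|\le\eta d^n$ satisfies
$$\operatorname{vol}\big(\{\kappa_Z\le\tau\}\setminus[-1,1]^n\big)\ge v.$$

*Proof.* Translate the cube to $[-\sigma,\sigma]^n$. The original box then lies in $[-2,2]^n$. Let $k=\lfloor\eta^{1/(n-1)}d\rfloor$, and take $d_0$ large enough that $k\ge2$. For $0<r\le\sigma$, let $\Gamma$ be the equispaced grid in $[0,r]^{n-1}$ with $k$ nodes per axis. Put
$$Z=\{(jR,y):\ 1\le j\le d,\ y\in\Gamma\},\qquad\text{so that }|Z|=dk^{n-1}\le\eta d^n.$$

Let $\|P\|_Z\le1$, fix $x_1\in[3,4]$, and set $Q(y)=P(x_1,y)-P(0,y)$. We have $|P|\le\sqrt\tau/2$ on the cube. Expanding in Chebyshev polynomials shows that the absolute values of the coefficients of $Q$ sum to at most $C^d\sqrt\tau$, where $C$ depends only on $n$ and $\sigma$. The terms of $Q$ of degree at least $k$ thus contribute at most $C^dr^k\sqrt\tau$ on $[0,r]^{n-1}$.

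Interpolation at $0,R,\dots,dR$ in the first variable shows that $Q\to0$ on $\Gamma$ as $R\to\infty$, uniformly in $P$ and $x_1$. The part of $Q$ of degree less than $k$ is reproduced by interpolation on $\Gamma$, whose Lebesgue constant is at most $2^{kn}$. Therefore
$$|Q|\le(1+2^{kn})C^dr^k\sqrt\tau+o(1)\quad\text{on }[0,r]^{n-1}.$$
Since $d/k$ is bounded, we can choose $r$, depending only on $n,\eta,\sigma$, so that the first term is at most $\sqrt\tau/4$. For large $R$, we then have $|P|\le\sqrt\tau$ on $[3,4]\times[0,r]^{n-1}$. By (1), $\kappa_Z\le\tau$ on this box, and we take $v=r^{n-1}$. ∎

## 5 Conclusion

The number of outliers that a Christoffel reach set can tolerate is set by the dimension of the polynomial space, and collecting more clean data does not raise it beyond the bounds of Theorem 9. In dimension $n\ge2$, the volume stays bounded until the outliers number about a fraction $(\frac n{n+1})^n$ of the monomials. Well below that point, each outlier adds a volume of at most $O(d^{-n})$ away from the data. The degree thus controls robustness as well as resolution.

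Three questions remain open. We have not determined the term of order $d^{n-1}$ in the breakdown number. We have not shown that the volume is bounded uniformly in $d$ for every fraction below $(\frac n{n+1})^n$, since Theorem 10 does so only for a smaller fraction. Finally, Tebjou et al. (2023) also consider a rule that discards the largest calibration scores. Our volume bounds apply to it, but our construction does not show that it breaks down at the same point.

## References

- N. Alon, H. Huang and B. Sudakov. Nonnegative $k$-sums, fractional covers, and probability of small deviations. *J. Combin. Theory Ser. B* 102, 2012.
- B. Beckermann, M. Putinar, E. B. Saff and N. Stylianopoulos. Perturbations of Christoffel–Darboux kernels: detection of outliers. *Found. Comput. Math.* 21, 2021.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.
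- D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168, 2008.
- T. de Fernex, L. Ein and M. Mustață. Multiplicities and log canonical threshold. *J. Algebraic Geom.* 13, 2004.
- J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.* 34, 2001.
- A. Devonport, F. Yang, L. El Ghaoui and M. Arcak. Data-driven reachability analysis and support set estimation with Christoffel functions. arXiv:2112.09995, 2021.
- E. Dietrich, H. Krasowski and M. Arcak. Probably approximately correct guarantees for data-driven reachability analysis: a theoretical and empirical comparison. arXiv:2604.02953, 2026.
- D. Donoho and P. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.
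- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- K. Kozhasov and J. B. Lasserre. Non-negative forms, volumes of sublevel sets, complete monotonicity and moment matrices. arXiv:2206.05170, 2022.
- A. Kroó and D. S. Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. *Canad. J. Math.* 65, 2013.
- J. B. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.* 45, 2019.
- X. Li. The Christoffel degree of robust halfspace learning: sum-of-squares barriers and margin tradeoffs. arXiv:2606.17215, 2026.
- D. Paccagnan, D. Marks, M. C. Campi and S. Garatti. Pick-to-Learn for systems and control: data-driven synthesis with state-of-the-art safety guarantees. arXiv:2512.04781, 2025.
- P. Roos Hoefgeest and L. Slot. The Christoffel–Darboux kernel for topological data analysis. *Symposium on Computational Geometry*, 2023.
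- A. Tebjou, G. Frehse and F. Chamroukhi. Data-driven reachability using Christoffel functions and conformal prediction. *Proc. Mach. Learn. Res.* 204, 2023.
- M. T. Vu, F. Bachoc and E. Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. *ESAIM Probab. Stat.* 26, 2022.
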